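\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{A Simpler Proof of the Two-Facility Bounds for Location Games with Ordinal Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Facility Bounds with Ordinal Preferences}
\institute{}
\maketitle

\begin{abstract}
Chan, Li and Wang bounded the approximation ratios of deterministic strategyproof mechanisms that place two facilities on an interval, when each of $n$ agents discounts her second choice by a factor $\alpha\ge1$. Their bounds cover four objectives, with either the preferences or the locations private. We give a self-contained proof. The hard part is the pair of cost lower bounds for anonymous mechanisms with private locations, which they derive from the characterization of Fotakis and Tzamos. We replace that characterization by a lemma about two agents and a short induction. For anonymous mechanisms and $n\ge4$, this gives the exact ratios $2\alpha$ for the maximum cost and $\alpha(n-2)$ for the total cost, improving the earlier lower bounds $\alpha$ and $(\alpha+1)(n-2)/2$. The condition on $n$ is needed: the earlier total cost bound fails for $n=3$ and $\alpha>1$.
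\keywords{Facility location \and Strategyproofness \and Approximation.}
\end{abstract}

\section{Introduction}
In a facility location game, a planner collects reports from agents on a line and decides where to build. A mechanism is \emph{strategyproof} if no agent gains from a false report, and one asks how well such a mechanism can approximate a social objective. Chan, Li and Wang~\cite{CLW} studied two facilities that the agents rank, with an agent's second choice made worse by a factor $\alpha\ge1$. Their main result is a set of upper and lower bounds for two cost objectives and two utility objectives.

\smallskip\noindent\textbf{Motivation.}
Most of these bounds come from comparing a few small instances. The cost lower bounds for private locations are much deeper. For them, \cite[Lemma~1]{CLW} refers the reader to the proof of Fotakis and Tzamos~\cite{FT} for identical facilities. That proof analyzes well-separated instances, describes the mechanism on them by median rules with thresholds, extends the description to other instances, and then classifies the thresholds. It also has to be adapted to a model in which an agent may prefer the farther facility, and \cite{CLW} does not write out the adaptation.

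\smallskip\noindent\textbf{Our Contribution.}
We prove the bounds in Tables~\ref{tab:1} and~\ref{tab:2} for deterministic mechanisms, assuming no earlier result on facility location. The unstarred entries are those of the two summary tables of~\cite{CLW}. The starred entries improve their lower bounds $1+\frac{\alpha-1}{30\alpha^2+37\alpha+3}$, $\alpha$ and $\frac{(\alpha+1)(n-2)}2$, respectively.

As in~\cite{CLW}, the cost lower bounds in Table~\ref{tab:2} concern anonymous mechanisms. We prove them for every $n\ge4$. The statement in~\cite{CLW} has no condition on $n$, but its proof takes $n$ even, and Example~\ref{ex:three} shows that $n=3$ must be excluded.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\caption{Bounds with private preferences.}\label{tab:1}
\begin{tabular}{|c|c|c|}\hline
Objective & Maximum/Minimum & Total\\\hline
Cost & UB: $\alpha$ & UB: $\alpha$\\
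 & LB: $\max\{1,\frac\alpha2\}$ & LB: $\max\{1,\frac\alpha4\}$\\\hline
Utility & UB: $1$ if $\alpha\ge2$; $\alpha$ if $\alpha<2$ & UB: $\min\{2,\alpha\}$\\
 & LB: $\min\{\frac2\alpha,\frac{3\alpha+1}{2\alpha+2}\}$ if $\alpha<2$ & LB: $1+\frac{\alpha-1}{30\alpha^2}$ $(\star)$\\\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\caption{Bounds with private locations. The cost upper bounds are for $n\ge3$. The cost lower bounds are for anonymous mechanisms and $n\ge4$.}\label{tab:2}
\begin{tabular}{|c|c|c|}\hline
Objective & Maximum/Minimum & Total\\\hline
Cost & UB: $2\alpha$ & UB: $\alpha(n-2)$\\
 & LB: $2\alpha$ $(\star)$ & LB: $\alpha(n-2)$ $(\star)$\\\hline
Utility & UB: $2$ & UB: $2$\\
 & LB: $\frac32$ if $\alpha\ge3$; & LB: $1+\frac{\alpha-1}{(2\alpha+2)/t-\alpha}$,\\
 & $\min\{\frac{\alpha+1}2,\frac76\}$ if $\alpha<3$ & $t=\min\{\frac1{3\alpha},1-\frac1\alpha\}$, $\alpha>1$\\\hline
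\end{tabular}
\end{table}

The main simplification is in Section~\ref{sec:cost}, which does not depend on Section~\ref{sec:pre}. We give all agents the same preference and induct on \emph{the number of agents strictly between the two extreme locations}. This number drops when the two leftmost agents report the same point, so the induction step is a question about those two agents alone. Two single agents are interchangeable by anonymity, whereas coalitions of different sizes need not be. As a result, no median rules or thresholds have to be classified.

\paragraph{Related work.}
For identical facilities, Procaccia and Tennenholtz~\cite{PT} showed that building at the two extremes is $(n-2)$-approximate for the total cost. Lu \emph{et al.}~\cite{LSWZ} proved a linear lower bound. Fotakis and Tzamos~\cite{FT} proved that, for $n\ge5$, a strategyproof mechanism with bounded ratio either builds at the extremes or has a dictator. Their theorem also covers non-anonymous mechanisms, and we do not reprove that part. Recent work studies relaxed incentives~\cite{FHP} and randomization~\cite{MP}; see~\cite{survey} for a survey.

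Several of our tools are borrowed. Option sets are a standard device in social choice~\cite{BP}. Their holes, and the joint movement of agents who share a location, are used in~\cite{LSWZ,FT}. Treating two nearby agents as a one-facility game in the sense of Moulin~\cite{Moulin} is an idea of~\cite{FT}, and Step~2 of our Lemma~\ref{lem:pair} plays the role of Propositions~2.3 and~2.4 there. The four numbered mechanisms come from~\cite{PT,CLW}. The lower bounds outside Section~\ref{sec:cost} follow the arguments of~\cite{CLW}, using their instances or variants of them. All comparisons and statement numbers refer to the arXiv versions of~\cite{CLW,FT}.

\section{Preliminaries}
Agent $i\in\{1,\dots,n\}$ has a location $x_i\in[0,1]$ and a first choice $\sigma_i\in\{1,2\}$. A mechanism maps the reported profile $(\mathbf x,\boldsymbol\sigma)$ to positions $\langle y_1,y_2\rangle\in[0,1]^2$ for the facilities $F_1,F_2$. All mechanisms are deterministic. Put $\beta=1/\alpha$. The cost and the utility of agent $i$ are
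\begin{align*}
c_i&=\min\{|x_i-y_{\sigma_i}|,\ \alpha|x_i-y_{3-\sigma_i}|\},\\
u_i&=\max\{1-|x_i-y_{\sigma_i}|,\ \beta(1-|x_i-y_{3-\sigma_i}|)\}.
\end{align*}
The planner minimizes the maximum or total cost, or maximizes the minimum or total utility. The agents care about cost or utility accordingly. An agent \emph{uses} the facility that attains her cost or utility, with ties going to her first choice.

A mechanism is \emph{strategyproof} (SP) if no agent can gain by misreporting her private information. It is \emph{group strategyproof} (GSP) if no joint misreport strictly benefits every member of the group that makes it. It is \emph{anonymous} if permuting the pairs $(x_i,\sigma_i)$ leaves its output unchanged. It is \emph{$\rho$-approximate} if its objective value is always within a factor $\rho$ of the optimum $OPT$. In Section~\ref{sec:cost} the number $n$ is fixed. Elsewhere the ratio is the worst case over all $n$.

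\section{Unknown Preferences}\label{sec:pre}
In this section the locations are public, and only first choices can be misreported.

\subsection{Maximum and Total Cost}
\begin{mechanism}\label{mec:blind}
Ignore the preferences and return a solution that is optimal for $\alpha=1$.
\end{mechanism}

\begin{theorem}\label{thm:blind}
With private preferences, Mechanism~\ref{mec:blind} is GSP and $\alpha$-approximate for each of the four objectives.
\end{theorem}
\begin{proof}
The reports have no effect. In any solution, raising the coefficient from $1$ to $\alpha$ multiplies each cost by a factor in $[1,\alpha]$ and each utility by a factor in $[\beta,1]$. \qed
\end{proof}

For the lower bounds, an agent pulls a facility toward herself by pretending that it is her second choice.

\begin{theorem}
With private preferences, every SP mechanism has ratio at least $\alpha/2$ for the maximum cost and at least $\alpha/4$ for the total cost.
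\end{theorem}
\begin{proof}
Suppose the ratio is smaller. Take $\mathbf x=(0,\epsilon,1-\epsilon,1)$ with $\epsilon$ small, and preferences $(1,1,2,2)$, $(2,1,2,2)$ or $(1,2,2,2)$. Consider placing $F_2$ at $1$ and $F_1$ at a left agent, the one who prefers $F_2$ if there is one. This has maximum cost $\epsilon$ and total cost $2\epsilon$. So in all three profiles, every agent pays less than $\alpha\epsilon/2$ under the mechanism. Hence no facility is used at both ends, and the two right agents do not both use $F_1$. The left agents therefore use $F_1$.

In the first profile, one left agent pays at least $\epsilon/2$. By reporting $F_2$, she brings $F_1$ to a distance less than $\epsilon/2$, contradicting SP. \qed
\end{proof}

\subsection{Minimum Utility}
\begin{mechanism}\label{mec:mid}
Place each facility at the midpoint of the interval spanned by the agents who prefer it, or at $\frac12$ if there are none.
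\end{mechanism}

\begin{theorem}
With private preferences and $\alpha\ge2$, Mechanism~\ref{mec:mid} is SP and optimal for the minimum utility.
\end{theorem}
\begin{proof}
Let $D$ be the length of the longer interval. Every agent gets at least $1-D/2\ge\beta$ from her first choice. In any solution, an agent at one end of that interval gets at most $\max\{1-D/2,\beta\}$, so the mechanism is optimal. A liar could gain only through her first choice. If she alone prefers it, her utility is already $1$. Otherwise her lie leaves it in place or moves it away from her. \qed
\end{proof}

\begin{theorem}
With private preferences and $1<\alpha<2$, every SP mechanism has ratio at least $\min\{\frac2\alpha,\frac{3\alpha+1}{2\alpha+2}\}$ for the minimum utility.
\end{theorem}
\begin{proof}
Suppose the ratio $\rho$ is smaller. Put $d=1-\beta<\frac12$ and $e=1-1/\rho$. The assumption says that $\beta(1-e)>\frac12$ and $e<\frac d{4-d}$; in particular $e<d/3$.

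Take $\mathbf x=(0,0,\frac{2d}3,d,1)$ and $\boldsymbol\sigma=(1,1,1,1,2)$. Since $OPT\ge1-\frac d2$, every utility is at least $(1-\frac d2)(1-e)>\beta$. So agents 1 and 4 use $F_1$, and the utility of agent 4 forces $y_1\ge\frac d2-e(1-\frac d2)>e$.

Now let agent 1 report $F_2$. The solution $\langle0,1\rangle$ shows that $OPT\ge\beta$ for the new profile, so its utilities are all at least $\beta(1-e)$. Thus each agent is at distance less than $\frac12$ from the facility she uses, and at most $e$ if it is her reported second choice. If agent 5 used $F_1$, then $y_1\ge1-e>\frac12+\frac{2d}3$. Agents 2 and 3 would then both be within $e$ of $F_2$, although they are more than $2e$ apart. Hence agent 5 uses $F_2$, agent 1 uses $F_1$, and $y_1\le e$. Agent 1 has gained. \qed
\end{proof}

\subsection{Total Utility}
\begin{mechanism}\label{mec:half}
Place both facilities at $\frac12$.
\end{mechanism}

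\begin{theorem}\label{thm:half}
Whichever information is private, Mechanism~\ref{mec:half} is GSP and $2$-approximate for both utility objectives.
\end{theorem}
\begin{proof}
The output is constant and gives each agent at least $\frac12$. No utility exceeds $1$. \qed
\end{proof}

With Theorem~\ref{thm:blind}, this gives the upper bound $\min\{2,\alpha\}$.

\begin{theorem}
With private preferences, every SP mechanism has ratio at least $1+\frac{\alpha-1}{30\alpha^2}$ for the total utility.
\end{theorem}
\begin{proof}
Let $\alpha>1$, $d=\beta/3$ and $\Delta=(1-\beta)d/2$, so that the claimed bound is $1+\Delta/5$. A mechanism with a smaller ratio loses less than $\Delta$ against $OPT$ on five agents.

Take $\mathbf x=(0,d,1,1,1)$. Either all agents report $F_2$, in which case we put $\lambda=\beta$, or exactly one left agent reports $F_1$, in which case we put $\lambda=1$. In both cases $OPT\ge V:=3+\lambda+\beta(1-d)$. We exclude two kinds of outcome.
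\begin{itemize}
\item \emph{A left agent uses the same facility as the three right agents.} These four get at most $3+d$, and the fifth gets at most $1$. If all report $F_2$, then either all use $F_2$ and the total is at most $3+d$, or one of these two bounds is multiplied by $\beta$. So the total is always at most $3+d+\lambda\le V-d<V-\Delta$.
\item \emph{The left agents use $F_2$ and the right agents use $F_1$.} The total is at most $2-d+3\beta\le V-(1-\beta)(1+d)<V-\Delta$.
\end{itemize}
So the left agents use $F_1$. When all prefer $F_2$, one left agent is at distance at least $d/2$ from $F_1$. Let her report $F_1$, and let $h$ be her new distance from it. The total is then at most $3+(1-h)+\beta(1-d+h)=V-(1-\beta)h$. Hence $h<d/2$, and she has gained. \qed
\end{proof}

\section{Unknown Locations}
In this section the preferences are public, and only locations can be misreported.

\subsection{Minimizing the Maximum and Total Costs}\label{sec:cost}
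The smallest and largest locations of a profile are its \emph{extremes}. An agent strictly between them is \emph{interior}.

\begin{mechanism}\label{mec:ext}
Place $F_1$ at the left extreme and $F_2$ at the right extreme.
\end{mechanism}

\begin{theorem}\label{thm:ext}
With private locations and $n\ge3$, Mechanism~\ref{mec:ext} is anonymous and GSP. It is $2\alpha$-approximate for the maximum cost and $\alpha(n-2)$-approximate for the total cost.
\end{theorem}
\begin{proof}
Anonymity is clear. Agents at the extremes pay nothing, so they join no manipulation, and the others can only move the facilities outward. Let an interior agent be at distance $D$ from the nearer extreme, so that she pays at most $\alpha D$. In any solution, some two among her and one agent from each extreme use the same facility. Thus the optimal maximum cost is at least $D/2$, and the optimal total cost is at least $D$. There are at most $n-2$ interior agents. \qed
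\end{proof}

Next we show that no anonymous mechanism does better.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$ and $n\ge4$. With private locations, every anonymous SP mechanism for $n$ agents has ratio at least $2\alpha$ for the maximum cost and at least $\alpha(n-2)$ for the total cost.
\end{theorem}

Fix an anonymous SP mechanism with finite ratio $\rho$ for either objective, and let \emph{every agent prefer $F_1$}.

We first remove the boundary of the interval. Rescale the mechanism to $[-j,j]$ for $j=1,2,\dots$. For $\mathbf x\in\mathbb R^n$, let $g(\mathbf x)$ be the limit of the outputs at $\mathbf x$ in the compact space $[-\infty,\infty]^2$, taken along one fixed nonprincipal ultrafilter on the indices $j$. Costs are continuous in the output, and $OPT$ does not depend on $j$. So anonymity, the SP inequalities and the ratio $\rho$ pass to $g$. From now on we work with $g$ on the whole line.

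Call a point \emph{covered} if a facility is placed at it. We use two standard facts.
\begin{itemize}
\item[(A)] Agents at a common location cannot lower their cost by misreporting together. Indeed, restoring their true reports one at a time never raises that cost. In particular, a covered point stays covered when agents move to it.
\item[(B)] If the agents lie in the union of two intervals of length $d\ge0$, then each has a facility within distance $Cd$, where $C=\rho n\alpha$. This holds because $OPT\le n\alpha d$.
\end{itemize}

Fix the reports of all but two agents. Write $g(s,t)=g(t,s)$ for the output when these two report $s$ and $t$, and define the \emph{option set}
\[
I(t)=\{s\in\mathbb R: g(s,t)\text{ covers }s\}.
\]
A \emph{hole} of $I(t)$ is a connected component of its complement.

\begin{lemma}\label{lem:hole}
\emph{(a)} Every real point covered by $g(s,t)$ lies in $I(s)\cap I(t)$.
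\emph{(b)} The holes of $I(t)$ are bounded open intervals.
\emph{(c)} If $e$ is an end of a hole of $I(t)$, then $g(s,t)$ covers $e$ for all $s$ in that hole close enough to $e$.
\end{lemma}
\begin{proof}
Part (a) follows from (A). By SP, the agent at $s$ pays at most $\alpha|s-s'|$ for every $s'\in I(t)$, so $I(t)$ is closed. By (B) and (a), every $s$ is within $Cd$ of $I(t)$, where $d$ is the diameter of the other $n-1$ reports. This proves (b).

For (c), if reports against $t$ can bring $F_1$ arbitrarily close to $e$, then the agent at $s$ pays at most $|s-e|$. If they cannot, then for $s$ near $e$ she uses $F_2$, because she pays at most $\alpha|s-e|$. Either way, a facility lies within $|s-e|$ of $s$. It belongs to $I(t)$, so for $s$ near $e$ it is at $e$. \qed
\end{proof}

The next lemma is the core of the proof. It says that if two agents get their way when they agree, and share one facility when they are close, then the left one gets her way.

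\begin{lemma}\label{lem:pair}
Let $w\in\mathbb R$, and suppose that for every $p\le w$:
\begin{itemize}
\item[(i)] $p\in I(p)$;
\item[(ii)] for some $\eta>0$, whenever $s,t\le w$ are within $\eta$ of $p$, at most one facility of $g(s,t)$ is within $\eta$ of $p$.
\end{itemize}
Then $(-\infty,w]\subseteq I(w)$.
\end{lemma}
\begin{proof}
For $p\le w$, take $\eta$ from (ii) and let $U_p=\{s\le w:|s-p|\le\eta/(2\alpha+2)\}$. When $s,t\in U_p$, each of the two agents pays at most $\alpha|s-t|$, since by (i) she could copy the other's report. So each uses a facility within $\eta$ of $p$. There is only one such facility, and we denote its position by $z(s,t)$.

\smallskip\noindent\textbf{Step 1.} \emph{For $t\in U_p$, the set $I(t)\cap U_p$ is an interval.}

Suppose a hole of $I(t)$ has both ends in $U_p$. It does not contain $t$. Let $e$ be its end farther from $t$. For $s$ in the hole near $e$ we have $z(s,t)=e$, while the agent at $t$ pays at most $\alpha|t-s|<\alpha|t-e|$. Therefore
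\begin{equation}\label{eq:end}
\alpha>1,\quad\text{and $g(s,t)$ places $F_1$ at $e$ for all $s$ in the hole near $e$.}
\end{equation}
For $\alpha=1$ this finishes the step.

For $\alpha>1$, fix one such hole, say of $I(t_0)$. All agents' locations in the rest of this step lie in $U_p$, so we may translate and reflect to have $e=0<t_0$. Choose $\delta\in(0,t_0/2)$ so that $g(t,t_0)$ places $F_1$ at $0$ for all $t\in(0,\delta)$. For each such $t$:
\begin{itemize}
\item[(P)] Against $t$, some report places $F_1$ at $0$, and none places it in $(0,t_0]$. Otherwise the agent at $t_0$ would gain.
\item[(Q)] $I(t)\cap(0,t_0]$ is an interval containing $t$. Otherwise \eqref{eq:end}, applied to a hole of $I(t)$ with both ends in $(0,t_0]$, would contradict (P).
\end{itemize}

Fix $t_1\in(0,\delta)$. If $s\in I(t_1)\cap(0,t_1)$, then by (P) the agent at $t_1$ pays $\alpha(t_1-s)$ in $g(s,t_1)$, and this is at most $t_1$. So such points $s$ are bounded away from $0$, and $I(t_1)$ has a hole $(0,q)$ with $q\le t_1$.

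By Lemma~\ref{lem:hole}(c) and (a), there is $\gamma\in(0,q/\alpha)$ such that $q\in I(s)$ for all $s\in(q-\gamma,q)$. Then $[s,q]\subseteq I(s)$ by (Q). So whenever $q-\gamma<s<t\le q$, we have $z(s,t)=t$ and hence $s\notin I(t)$. By (Q) again, $I(t)$ misses all of $(0,t)$ for every $t\in(q-\gamma,q]$.

Against such a $t$, an agent at $s\in(0,t)$ can obtain $F_1$ at $0$ or $F_2$ at $t$. She cannot obtain $F_1$ in $(0,t_0]$ or $F_2$ in $(0,t)$, and $t_0>2s$. Thus SP gives
\[
z(s,t)=0\ \text{ if } s<\alpha(t-s),\qquad z(s,t)=t\ \text{ if } s>\alpha(t-s).
\]
Pick $t\in(q-\gamma,q)$, and pick $s$ slightly above $\alpha t/(\alpha+1)$. Then $z(s,t)=t$ and $z(s,q)=0$. In $g(s,q)$ the agent at $q$ pays $q$. By reporting $t$ she pays at most $\alpha\gamma<q$, a contradiction.

\smallskip\noindent\textbf{Step 2.} \emph{$I(w)$ has no hole to the left of $w$.}

Call $e<w$ a \emph{stop} if it is the left end of a hole of its own option set $I(e)$. If $e<w$ is the left end of a hole of any $I(t)$, then $e$ is a stop. Indeed, for $s$ slightly above $e$, Lemma~\ref{lem:hole}(c) and (a) give $e\in I(s)$. So $g(s,e)=g(e,s)$ covers $e$, and by (ii) it does not cover $s$. Thus $s\notin I(e)$, while $e\in I(e)$ by (i).

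Suppose $I(w)$ has a hole $(l,r)$ with $r\le w$. Then $l$ is a stop. Let $p$ be the supremum of the stops smaller than $r$, and choose such a stop $x\le p$ close to $p$. By Step 1,
\begin{equation}\label{eq:stop}
I(x)\cap U_p\ \text{ has no point to the right of }x.
\end{equation}
If $p=r$, then $g(x,w)$ covers $r$ by Lemma~\ref{lem:hole}(c). So $r\in I(x)$, contradicting \eqref{eq:stop}.

If $p<r$, choose $p<s<t<r$ with $t$ also close to $p$. Now $U_p$ is a neighborhood of $p$, so it contains $z=z(x,t)$, which is within $\alpha(t-x)$ of $x$. Since $z\in I(x)$, \eqref{eq:stop} gives $z\le x$. Since $z,t\in I(t)$, Step 1 gives $s\in I(t)$. So $z(s,t)=s$, and $t\notin I(s)$. The hole of $I(s)$ containing $t$ has its left end in $[s,t)$. That end is a stop strictly between $p$ and $r$, a contradiction.

As $w\in I(w)$, the lemma follows. \qed
\end{proof}

An induction now supplies both hypotheses of Lemma~\ref{lem:pair}.

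\begin{lemma}\label{lem:extremes}
The mechanism $g$ covers both extremes of every profile.
\end{lemma}
\begin{proof}
We induct on the number $k$ of interior agents. For $k=0$, use (B) with $d=0$. Let $k\ge1$. Let $a<b$ be the extremes, and let $w\le v$ be the smallest and largest interior locations. By symmetry it suffices to show that $a$ is covered. We may move all but one of the agents at $a$ to $b$: if $a$ is then covered, it stays covered when they return, by (A).

Apply Lemma~\ref{lem:pair} to the agent at $a$ and one agent at $w$, with the others fixed. If these two report the same $p\le w$, fewer than $k$ agents are interior, so (i) holds by induction. It remains to check (ii). For this it is enough to find, for $s,t\le w$ near $p$, one facility bounded away from $p$.

\smallskip\noindent\textbf{Case 1.} $\alpha(b-v)<b-w$. Then $v>w$, so a fixed agent is at $v$. If all the agents at $b$ report $v$, fewer than $k$ agents are interior, and $v$ is covered by induction. By (A), $g(s,t)$ therefore has a facility within $\alpha(b-v)$ of $b$. Its position is at least $b-\alpha(b-v)>w$, which gives (ii).

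Case 1 is now settled for every profile with $k$ interior agents. Its mirror image says that such a profile has its right extreme covered whenever $\alpha(w-a)<v-a$.

\smallskip\noindent\textbf{Case 2.} $\alpha(b-v)\ge b-w$. If every fixed agent is at $p$ or $b$, then (B) gives a facility near $b$. Otherwise a fixed agent is at $v$, and $v>p$. For $s=t$, the point $b$ is covered by induction. For $s<t$ near $p$, the profile has left extreme $s$ and $k$ interior agents spanning $[t,v]$, and $\alpha(t-s)<v-s$. So $b$ is covered by the mirror image of Case 1. Again (ii) holds. \qed
\end{proof}

It remains to make the mechanism put $F_2$ next to a large group.

\begin{proof}[of Theorem~\ref{thm:main}]
Fix $R>\max\{2n,\alpha+1\}$. The profile $(0,1,\dots,1,R)$ has optimal maximum cost at most $\frac12$, by $\langle\frac12,R\rangle$, and optimal total cost at most $1$, by $\langle1,R\rangle$. So it suffices to show that its $n-2$ interior agents each pay $\alpha$. For $\alpha=1$ this follows from Lemma~\ref{lem:extremes}.

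Let $\alpha>1$. Suppose $F_2$ is at the left extreme $0$ and $F_1$ is at the right extreme $b$. An agent at $x\in(0,b/2)$ pays more than $x$, so no report of hers can bring $F_1$ to $0$. By Lemma~\ref{lem:extremes}, $F_2$ therefore stays at $0$ when she moves to any positive location.

Start from $(0,1,2,\dots,n-1)$. After reflecting $g$ if necessary, $F_2$ is at $0$. Since $n\ge4$, we have $1<(n-1)/2$, so we may move the agent at $1$ to $R$. Then move the agents at $2,\dots,n-1$ to $1$, one at a time. Throughout, $F_2$ stays at $0$. In the final profile $F_1$ is at $R$, and each interior agent pays $\alpha$. \qed
\end{proof}

Three agents behave differently.

\begin{example}\label{ex:three}
Let $n=3$. If there is an interior agent, place her first choice at the extreme nearer to her (the left one on a tie), and place the other facility at the other extreme. Otherwise use Mechanism~\ref{mec:ext}. This rule is anonymous. The extreme agents pay nothing. The interior agent pays her distance $D$ to the nearer extreme, and no report of hers brings a facility closer. So the rule is SP. By the bounds on $OPT$ in the proof of Theorem~\ref{thm:ext}, it is optimal for the total cost and $2$-approximate for the maximum cost, for every $\alpha$.
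\end{example}

\subsection{Maximizing the Minimum and Total Utilities}
Theorem~\ref{thm:half} gives the upper bound $2$ for both objectives. For the lower bounds we may assume $\alpha>1$. If an agent who prefers $F_1$ moves to the position of $F_1$, then $F_1$ stays there, because SP forces her utility to be $1$.

\begin{theorem}
With private locations, every SP mechanism has ratio at least $\min\{\frac{\alpha+1}2,\frac76\}$ for the minimum utility, and at least $\frac32$ if $\alpha\ge3$.
\end{theorem}
\begin{proof}
For $\alpha\ge3$, take two agents at $0$ and $1$ who prefer $F_1$. By symmetry assume $y_1\le\frac12$, and move the first agent to $y_1$. The second then gets at most $\max\{y_1,\frac13\}$, while $OPT\ge\frac{1+y_1}2\ge\frac32\max\{y_1,\frac13\}$.

For the other bound, suppose the ratio is smaller. Let $\boldsymbol\sigma=(1,1,2)$, with agents 1 and 2 anywhere in $[0,\frac12]$ and agent 3 at $1$. Since $OPT\ge\frac34$, every utility exceeds both $\frac12$ and $\frac3{2\alpha+2}$. Two agents at distance at least $\frac12$ can then share a facility only if both prefer it, since otherwise their utilities, suitably ordered, satisfy $u+\alpha u'\le\frac32$. So agent 3 uses one facility, and agents 1 and 2 use the other.

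At $(0,\frac12,1)$, it follows that agents 1 and 2 use $F_1$ and that $0<y_1<\frac12$. Move the nearer of them to $y_1$. The other is at distance $h\ge\frac14$ and still shares $F_1$ with her, so she gets $1-h$. But $OPT\ge1-\frac h2\ge\frac76(1-h)$, a contradiction. \qed
\end{proof}

\begin{theorem}
With private locations and $\alpha>1$, every SP mechanism has ratio at least $1+\frac{\alpha-1}{(2\alpha+2)/t-\alpha}$ for the total utility, where $t=\min\{\frac1{3\alpha},1-\frac1\alpha\}$.
\end{theorem}
\begin{proof}
By continuity it suffices to prove the bound for each $t$ with $0<t<\min\{\beta/3,1-\beta\}$. Suppose it fails, that is,
\[
\rho<1+\frac{t(1-\beta)}{2+2\beta-t}=\frac{2+\beta(2-t)}{2-t+2\beta}.
\]
Take four agents who prefer $F_1$. At $(0,t,1,1)$, the solution $\langle1,0\rangle$ gives $OPT\ge2+\beta(2-t)$, so the total exceeds $2-t+2\beta$. The left pair gets at most $\max\{2-t,1+\beta\}=2-t$. Hence the agents at $1$ get more than $\beta$ each, which means $y_1>\beta$. This output would give an agent at $1-t$ at least $\min\{y_1+t,1-t\}>\beta$.

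Now consider $(0,t,1-t,1)$. By SP, agent 3 gets more than $\beta$, and by the mirror argument so does agent 2. Both use $F_1$, so together they get at most $1+2t$. By symmetry assume $y_1\le\frac12$. The utility of agent 3 is $y_1+t>\beta>3t$, so $y_1>2t$. Agents 1 and 4 together get at most $\max\{1,\,1-y_1+\beta\}\le1+\beta-2t$. The total is thus at most $2+\beta$, while $\langle0,1\rangle$ gives $OPT\ge(2-t)(1+\beta)\ge2+\beta+t$. So $\rho\ge1+\frac t{2+\beta}$, a contradiction. \qed
\end{proof}

\section{Extensions}
\noindent\textbf{Private locations and preferences.}
When both can be misreported, all the lower bounds above still apply. Mechanism~\ref{mec:ext} ignores preferences and remains GSP. Hence $2\alpha$ and $\alpha(n-2)$ are also the best cost ratios of anonymous SP mechanisms in this setting, for every $n\ge4$.

\smallskip\noindent\textbf{Identical facilities.}
For $\alpha=1$, Lemmas~\ref{lem:hole}--\ref{lem:extremes} apply directly to any anonymous SP mechanism on the real line with bounded ratio and $n\ge3$ agents. They show that it builds at the two extremes, as stated for $n\ge5$ in \cite[Corollary~3.1]{FT}. In this case no limit is needed, and Step~1 of Lemma~\ref{lem:pair} ends at~\eqref{eq:end}.

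\section{Conclusion}
We have given a self-contained proof of the two-facility bounds of Chan, Li and Wang, with the cost lower bounds for private locations holding for anonymous mechanisms and $n\ge4$. Induction on the number of interior agents removes the need for the Fotakis--Tzamos characterization, and it makes those two bounds exact. The proof uses anonymity in Lemma~\ref{lem:pair}, and we leave open whether the same ratios are optimal without it when $\alpha>1$. The other gaps in Tables~\ref{tab:1} and~\ref{tab:2} are not closed here.

\begin{thebibliography}{9}
\bibitem{BP} Barber\`a, S., Peleg, B.: Strategy-proof voting schemes with continuous preferences. Social Choice and Welfare \textbf{7}, 31--38 (1990)
\bibitem{survey} Chan, H., Filos-Ratsikas, A., Li, B., Li, M., Wang, C.: Mechanism design for facility location problems: a survey. arXiv:2106.03457 (2021)
\bibitem{CLW} Chan, H., Li, M., Wang, C.: Facility location games with ordinal preferences. arXiv:2107.01649 (2021)
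\bibitem{FT} Fotakis, D., Tzamos, C.: On the power of deterministic mechanisms for facility location games. ACM Transactions on Economics and Computation \textbf{2}(4) (2014). arXiv:1207.0935
\bibitem{FHP} Fullerton, E.J., Hu, Z., Plaxton, C.G.: Constant-approximate and constant-strategyproof two-facility location. arXiv:2507.04485 (2025)
\bibitem{LSWZ} Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: Proc. ACM EC (2010)
\bibitem{MP} Ma, M., Peng, B.: Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061 (2026)
\bibitem{Moulin} Moulin, H.: On strategy-proofness and single peakedness. Public Choice \textbf{35}, 437--455 (1980)
\bibitem{PT} Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. In: Proc. ACM EC (2009)
\end{thebibliography}
\end{document}
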